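# Counting Backwards for Freshness: A Short Proof that Round-Robin Is an Age-Optimal Blind Schedule under I.I.D. Packet Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler that receives no feedback must keep information fresh without knowing which packets have arrived. For users that send a fresh packet at every attempt and have independent and identically distributed packet error rates, Han, Zhu, Jiang, Sun and Schotten showed that round-robin minimizes the expected average age of information (AoI) among such blind schedules. This holds in every slot if the initial ages are equal, and in the long run otherwise. In this article we give a short, elementary proof. The expected AoI is a sum over backward time windows. In each window a schedule selects a fixed number of entries from one table, and round-robin selects the largest. The same argument covers any fixed number of users per slot, served in cyclic order, and bounds the effect of unequal initial ages by $O(1/T)$ over $T$ slots.

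**Index Terms**—Age of information, blind scheduling, round-robin, packet errors, discrete search.

## I. Introduction

Monitoring and control over wireless networks depend on how recent the received data are, which is measured by the age of information (AoI) [1]. For symmetric users whose current AoI is known, serving the oldest user is optimal [2]. In large deployments of simple user equipment (UE), however, acknowledgments may be unavailable, and the schedule has to be *blind*.

Blind operation over lossy channels has been studied in several settings. A single energy-harvesting source is treated in [3]. The authors of [4] analyze cyclic schedules for heterogeneous sources and construct near-optimal ones for two sources. The closest work is that of Han *et al.* [5], whose main theorem states that round-robin (RR) is an optimal blind schedule when the packet error rates (PERs) are independent and identically distributed (i.i.d.). Their proof builds a probability measure from the inter-transmission intervals, follows it through an exchange of slots by case analysis, and concludes by second-order stochastic dominance. The exchange is then modified to handle clusters of several UEs per slot. More recently, Zhu *et al.* [6] obtained a lower bound on the long-term AoI, also for heterogeneous users, by relaxing and solving a quadratic program in the intervals. In the symmetric case RR attains this bound. This gives another route to long-term optimality with one UE per slot, but it does not give optimality in each slot.

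Both routes work with the intervals between attempts, and much of their effort goes into handling these. We count the attempts in a window instead. The number of attempts in a window is the same for all schedules, and RR turns out to be the best schedule for every window separately.

The ingredients are classical. Balancing all windows at once is the theme of [7], [8] in open-loop admission and routing. Our one inequality is the selection of the largest detection probabilities, known from the search for a hidden object that may be overlooked [9]–[11]. Read backwards in time, the attempts of a UE are looks into a box, and its latest success is the detection. Our contribution is to reduce the theorem of [5] to this selection, which we have not seen done before. No result of the cited works is used in the proof.

More specifically, under the i.i.d. model of Sec. II: *i*) We prove [5, Theorem 1] and its clustered version [5, Corollary 1] by one argument, which uses a linear recursion and a geometric sum. *ii*) We obtain per-slot optimality for every cluster size when the initial AoI are equal, and an explicit finite-horizon bound when they are not. *iii*) We show that clustered RR must be understood cyclically: serving the longest-waiting UEs with arbitrary tie-breaking can be suboptimal. The separate results of [5] on sub-carrier assignment and cluster sizing are not our subject.

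The rest of the article is arranged as follows. Sec. II sets up the model, and Sec. III states the theorem, whose full proof is in Appendix A. Sec. IV extends the argument, Sec. V works out the tie-breaking example, and Sec. VI concludes. Tab. I lists the notation.

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $\mathcal I=\{1,\dots,I\}$ | set of UEs |
| $\mathcal I_t$, $l$ | cluster scheduled in slot $t$, and its size |
| $n$, $\varepsilon$ | slot length, mean PER |
| $h_i(t)$ | AoI of UE $i$ at the end of slot $t$ |
| $N_i^\pi(t,k)$ | number of attempts of UE $i$ in slots $t-k+1,\dots,t$ under schedule $\pi$ |

## II. System Model

We adopt the cluster scheduling model of [5, Secs. II and III-A], where the cluster size $l\in\{1,\dots,I\}$ and the sub-carrier assignment policy are fixed. In each slot $t=1,2,\dots$, every UE in a cluster $\mathcal I_t\subseteq\mathcal I$ of size $l$ attempts to deliver a fresh packet. Let $s_i(t)=1$ if UE $i$ is scheduled and succeeds in slot $t$, and $s_i(t)=0$ otherwise. Starting from given values $h_i(0)\ge0$, the AoI evolves as

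$$h_i(t)=n+\bigl(1-s_i(t)\bigr)\,h_i(t-1). \tag{1}$$

The PERs of the attempts are i.i.d. over UEs and slots with mean $\varepsilon$, and given the PERs, the outcomes are independent. After averaging over the PERs, the attempts therefore fail independently, each with probability $\varepsilon$. We take $0\le\varepsilon<1$, since for $\varepsilon=1$ all schedules give the same AoI, and we put $0^0=1$.

A *blind* schedule $\pi$ determines each cluster from its own earlier decisions and from fixed channel statistics. It is thus a sequence $\mathcal I_1,\mathcal I_2,\dots$ fixed in advance. We also admit random choices of this sequence that are independent of the channel. The quantities to be minimized are

$$H_\pi(t)=\frac1I\sum_{i\in\mathcal I}\mathbb E_\pi\, h_i(t),\qquad \bar h_\pi^{(T)}=\frac1T\sum_{t=1}^T H_\pi(t). \tag{2}$$

The *$l$-clustered RR* schedule labels the UEs in any order and cuts the sequence

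$$1,2,\dots,I,\;1,2,\dots,I,\;\dots \tag{3}$$

into consecutive blocks of length $l$, one block per slot. It always serves $l$ UEs that have waited longest since their last attempt, with ties resolved by the cyclic order. For $l=1$ it is ordinary RR.

## III. Analyses: Optimality of Round-Robin

### A. Blind Scheduling: The Best Choice in Every Window

We begin with one UE per slot. The following is [5, Theorem 1], with an explicit error term added.

**Theorem 1.** *Let $l=1$ in the model of Sec. II, and let $\pi$ be any blind schedule.*

1. *If all $h_i(0)$ are equal, then*
$$H_{\rm RR}(t)\le H_\pi(t)\quad\text{for all } t\ge1. \tag{4}$$
*If their common value is positive, the RR schedules are the only deterministic blind schedules that are optimal for all $t$.*

2. *For arbitrary initial AoI and all $T\ge1$,*
$$\bar h_{\rm RR}^{(T)}\le \bar h_\pi^{(T)}+\frac{\sum_{i}h_i(0)}{(1-\varepsilon)\,T}. \tag{5}$$
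*Moreover, $h^*=\lim_{T\to\infty}\bar h_{\rm RR}^{(T)}$ exists, and $h^*\le\liminf_{T\to\infty}\bar h_\pi^{(T)}$.*

The proof, written out in Appendix A, has three steps:

1. Unrolling (1) expresses the expected AoI through the probabilities $\varepsilon^{N_i^\pi(t,k)}$ that UE $i$ has had no success in the last $k$ slots.
2. Within a window, the first, second, third, … attempt of a UE lowers this probability by $1-\varepsilon$ times $1,\varepsilon,\varepsilon^2,\dots$. RR collects the largest of these gains.
3. Adding up the windows gives (4). Under RR the initial AoI enters with a geometrically decaying weight, which gives (5).

These steps do not depend on $l$, so they also prove the following, which contains [5, Corollary 1].

**Corollary 1.** *For every cluster size $l$, inequality (4) for equal initial AoI, and all of part 2) of Theorem 1, hold with RR taken to be $l$-clustered RR.*

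### B. Long-Term Performance: The Optimal Value

Write $kl=qI+r$ with $0\le r<I$, and let $\sigma_k=(I-r)\varepsilon^q+r\varepsilon^{q+1}$. The proof identifies the optimum as

$$h^*=\frac nI\sum_{k=0}^\infty\sigma_k. \tag{6}$$

When $l$ divides $I$, the series sums to $h^*=\frac{nI}{2l}\cdot\frac{1+\varepsilon}{1-\varepsilon}+\frac n2$. For $n=l=1$ this is the symmetric case of the bound in [6, Theorem 3].

**Remark 1.** The long-term objective is also written in [5] with the limit inside the expectation. Appendix B shows that RR is optimal for this version too, with the same value $h^*$. That appendix is not needed for Theorem 1.

## IV. Extension: Age Penalties and Unknown Fixed PERs

Since RR is best in each window and for each value of $\varepsilon$, we may change the weights of the windows and average over $\varepsilon$.

**Corollary 2.** *Let all initial AoI equal $h_0$, and let $\varphi:[0,\infty)\to\mathbb R$ be nondecreasing. For every $l$ and $t$, $l$-clustered RR minimizes $\sum_i\mathbb E_\pi\,\varphi(h_i(t))$ among blind schedules. This remains true if each UE instead has a time-invariant random PER, unknown to the scheduler, provided that these PERs have a common marginal distribution $\mu$ and that attempts fail independently given the PERs.*

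*Proof.* Let $F_i(k)$ indicate that UE $i$ has no success in slots $t-k+1,\dots,t$. Then

$$\varphi(h_i(t))=\varphi(n)+\sum_{k=1}^t c_kF_i(k),$$

where $c_k=\varphi((k+1)n)-\varphi(kn)\ge0$ for $k<t$, and $c_t=\varphi(h_0+tn)-\varphi(tn)\ge0$. For a deterministic schedule, $\sum_i\mathbb E_\pi F_i(k)$ equals $\sum_i\varepsilon^{N_i^\pi(t,k)}$ in the first model and $\int\sum_i x^{N_i^\pi(t,k)}\,\mathrm d\mu(x)$ in the second. RR minimizes both, by Step 2 of Appendix A (the case $x=1$ is trivial). Randomized schedules follow by averaging. ∎

For example, with equal initial AoI, RR minimizes the expected number of UEs whose AoI exceeds any given threshold.

## V. Numerical Example: Tie-Breaking in Clusters

In [5], clustered RR is described as serving the $l$ longest-waiting UEs, with no rule for ties. If $l$ divides $I$, the first $I/l$ clusters partition the UEs and then repeat, so every rule gives a schedule of the form (3). Otherwise the rule can matter.

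Take $I=3$ and $l=2$. The cyclic schedule repeats $\{1,2\},\{3,1\},\{2,3\}$. Breaking ties in favor of the lowest index gives the schedule $\pi'$ that repeats $\{1,2\},\{1,3\}$. Tab. II shows that $\pi'$ is unbalanced over three slots.

**Table II: Sorted numbers of attempts in a window of $k$ slots**

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| RR | (1,1,0) | (2,1,1) | (2,2,2) | (3,3,2) |
| $\pi'$ | (1,1,0) | (2,1,1) | (3,2,1) | (4,2,2) |

In general, the counts under $\pi'$ are $(2j,j,j)$ for $k=2j$ and $(2j+1,j+1,j)$ for $k=2j+1$. Summing (6), and (7) below, gives the exact values

$$h^*=\frac{n(2+\varepsilon)^2}{3(1-\varepsilon^2)},\qquad \lim_{T\to\infty}\bar h^{(T)}_{\pi'}=\frac{n(4+\varepsilon)}{3(1-\varepsilon)}=h^*+\frac{n\varepsilon}{3(1-\varepsilon^2)}.$$

For $\varepsilon=1/2$ these are $25n/9$ and $3n$. Thus $\pi'$ is suboptimal whenever $\varepsilon>0$, and the clustered result needs a convention such as (3).

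## VI. Conclusion

We have given an elementary proof of the theorem of Han *et al.* that, under i.i.d. PERs, round-robin is an AoI-optimal blind schedule: in every slot for equal initial AoI, and asymptotically for arbitrary initial AoI. Counting attempts in backward windows removes the need for inter-transmission intervals, slot exchanges and stochastic dominance, and treats all cluster sizes at once.

## Appendix A: Proofs of Theorem 1 and Corollary 1

*Proof.* Let $l$ be arbitrary. We may take $\pi$ to be deterministic, since (4) and (5) are preserved by averaging over $\pi$. For $0\le k\le t$, put

$$S_\pi(t,k)=\sum_{i\in\mathcal I}\varepsilon^{N_i^\pi(t,k)}.$$

*Step 1: Unrolling.* As the schedule is fixed, $s_i(t)$ is independent of $h_i(t-1)$. The mean of $1-s_i(t)$ is $\varepsilon$ if $i\in\mathcal I_t$, and $1$ otherwise. Taking expectations in (1), iterating down to slot $0$, and summing over $i$ gives

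$$I\,H_\pi(t)=n\sum_{k=0}^{t-1}S_\pi(t,k)+\sum_{i\in\mathcal I}h_i(0)\,\varepsilon^{N_i^\pi(t,t)}. \tag{7}$$

*Step 2: One window.* Fix $t$ and $k$, and write $N_i=N_i^\pi(t,k)$, so that $\sum_iN_i=kl$. By the geometric sum,

$$S_\pi(t,k)=I-(1-\varepsilon)\sum_{i\in\mathcal I}\ \sum_{j=0}^{N_i-1}\varepsilon^j .$$

Consider a table with one row $(1,\varepsilon,\varepsilon^2,\dots)$ for each UE. The double sum adds up $kl$ entries of this table, namely the first $N_i$ entries of row $i$.

Under RR, the attempts in the window are $kl=qI+r$ consecutive terms of (3), where $0\le r<I$. So $r$ UEs make $q+1$ attempts and the others make $q$. RR therefore selects the first $q$ columns and $r$ entries of the next column. No $kl$ entries of the table have a larger sum, and hence

$$S_\pi(t,k)\ \ge\ S_{\rm RR}(t,k)=\sigma_k. \tag{8}$$

*Step 3: Adding up.* If all $h_i(0)$ equal $h_0$, the last sum in (7) is $h_0S_\pi(t,t)$, so (8) gives (4).

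For arbitrary initial AoI, the last sum in (7) is nonnegative under $\pi$. Under RR it is at most $\varepsilon^{\lfloor t/I\rfloor}\sum_ih_i(0)$, because every UE is served at least once in any $I$ consecutive slots. By (7) and (8),

$$H_{\rm RR}(t)-H_\pi(t)\le\frac{\varepsilon^{\lfloor t/I\rfloor}}{I}\sum_{i}h_i(0).$$

Averaging over $t\le T$ and using $\sum_{t\ge0}\varepsilon^{\lfloor t/I\rfloor}=I/(1-\varepsilon)$ gives (5). Since $\sigma_k\le I\varepsilon^{\lfloor k/I\rfloor}$, (7) also shows that $H_{\rm RR}(t)$ converges to the finite value (6), and so does its average $\bar h^{(T)}_{\rm RR}$. Letting $T\to\infty$ in (5) completes part 2).

*Uniqueness for $l=1$ and $h_0>0$.* If no UE occurs twice within $I$ consecutive slots, then slots $t$ and $t+I$ always serve the same UE, and $\pi$ is an RR schedule. Otherwise some UE occurs twice in a window of length $k\le I$, ending in a slot $t$. There $\pi$ selects an entry $\varepsilon<1$, whereas RR selects only ones, so (8) is strict. This window has weight $n>0$ or $h_0>0$ in (7), so $H_\pi(t)>H_{\rm RR}(t)$. ∎

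## Appendix B: The Limit Inside the Expectation

Let $X_T=\frac1{IT}\sum_{t\le T}\sum_ih_i(t)$, and let $X_T^K$ be the same average of $\min\{h_i(t),Kn\}$. For $t\ge K$, this minimum is $n$ times the number of $k\in\{0,\dots,K-1\}$ such that UE $i$ has no success in the last $k$ slots. Since $X_T^K$ is bounded, the reverse Fatou lemma and (8) give, for every blind $\pi$,

$$\mathbb E_\pi\limsup_{T}X_T\ \ge\ \limsup_T\mathbb E_\pi X_T^K\ \ge\ \frac nI\sum_{k<K}\sigma_k .$$

Letting $K\to\infty$ yields $\mathbb E_\pi\limsup_TX_T\ge h^*$.

Under RR, fix for each UE a residue class modulo $I$ of slots in which it is served. Its successes in that class are regeneration times, with cycle lengths equal to $I$ times a geometric variable. By the renewal-reward theorem, $X_T$ converges almost surely. Fatou's lemma then gives $\mathbb E_{\rm RR}\lim_TX_T\le h^*$, so RR attains the lower bound. ∎
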